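\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\miss}{\mathrm{miss}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Frugal Bayesian Procurement via Fractional Assignments with Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bei and Huang converted welfare algorithms into Bayesian incentive compatible (BIC) mechanisms. They could also bound the payments, but only in problems where agents can be turned away freely. We bound the payments in procurement, where turning a supplier away leaves work undone.

A buyer needs $m$ jobs done by suppliers with private monotone subadditive costs, drawn independently from finitely supported priors. Each supplier is absent with probability at least $\rho$, and doing all jobs in-house costs at most $H$ times the expected cost of a given algorithm. We convert this algorithm, as a black box, into an individually rational mechanism that spends at most
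\[
2^{O((\log m)^{1/3})}\cdot(\log H)/\rho
\]
times the algorithm's expected cost, for any number of suppliers. The mechanism is exactly BIC given exact interim costs, and approximately BIC in polynomial time. The exponent $1/3$ is optimal: with $\rho=1/2$ and $H\le m^2$, every BIC and individually rational mechanism can be forced to overpay by a factor $2^{\Omega((\log m)^{1/3})}$.

The same construction gives a $2^{\Omega((\log m)^{1/3})}$ lower bound for BIC makespan minimization with subadditive costs. For interim loads on polynomially bounded instances, we prove a matching upper bound.
\end{abstract}

\section{Introduction}

This paper determines how much a buyer may have to overpay because its suppliers' costs are private.

Consider a shipper that needs $m$ routes served. Each carrier has a private cost for every bundle of routes, and serving two bundles together costs no more than serving them apart. Past tenders tell the shipper how these costs are distributed, and how often each carrier does not bid. The shipper also has a good algorithm for assigning routes when costs are known. The reductions of Bei and Huang~\cite{BH} and of Hartline, Kleinberg and Malekian~\cite{HKM} make such an algorithm truthful without increasing its expected cost. But the shipper pays the carriers' information rents as well as their costs, and the rents may be far larger. So we ask:
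\begin{quote}
\emph{Can an algorithm be turned into a truthful mechanism whose total expenditure is close to the cost of the algorithm?}
\end{quote}

\paragraph{Selling and buying.}
Bei and Huang answered the seller's version of this question. In a downward-closed problem, an $\Omega(1/\log(1/\delta))$ fraction of any algorithm's welfare can be collected as revenue, where $\delta$ is the smallest probability of a type. Their mechanism sets reserve prices and turns some agents away. They remark that they know no such bound when every agent must be kept.

A buyer is in that harder position. Turning away a few suppliers leaves a few jobs undone, and those may cost more to replace than the entire solution. Indeed, a monopolist rules out any good bound. Take one job, which costs $L$ in-house, and one supplier, whose cost is $1$ with probability $1/L$ and $0$ otherwise. The optimal expected cost is $1/L$. If the expensive type is hired with probability $y$, then both types must be paid at least $y$, and the expected in-house cost is at least $1-y$. So the buyer spends at least $1$.

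We exclude monopolies by assuming that each supplier is absent with probability at least $\rho$. We make no regularity assumption on the priors.

\paragraph{Our results and technique.}
Assume independent, finitely supported priors over monotone subadditive costs. Let $H\ge3$ bound the ratio between the price of doing everything in-house and the expected cost of the algorithm.
\begin{itemize}
\item We give a black-box reduction whose expenditure is at most $2^{O((\log m)^{1/3})}(\log H)/\rho$ times the algorithm's cost (Theorem~\ref{thm:main}). The factor does not depend on the number of suppliers, the number of types, or $\delta$. As in~\cite{BH}, the mechanism is exactly BIC when interim costs are known exactly. Sampling them gives an approximately BIC mechanism in polynomial time.
\item A factor $2^{\Omega((\log m)^{1/3})}$ is unavoidable, even with unlimited computation (Theorem~\ref{thm:lower}). This holds with $\rho=1/2$, $H\le m^2$, and single-parameter suppliers with three types each. Thus, for $\rho=1/2$ and $H\le m^2$, the worst-case overpayment is $2^{\Theta((\log m)^{1/3})}$. It exceeds every power of $\log m$ and is below every power of $m$.
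\item In scheduling with subadditive costs, where nobody is absent, BIC mechanisms can lose a factor $2^{\Omega((\log m)^{1/3})}$ in expected makespan. For the largest \emph{interim} load on polynomially bounded instances, this exponent is tight (Theorem~\ref{thm:sched}). That upper bound is existential, and we do not prove it for the realized makespan.
\end{itemize}

The reduction has two steps. First, we solve the fractional assignment problem of~\cite{BH} after shrinking the demand for each type by a factor $1-\epsilon$. The resulting competition keeps payments within a factor $1/\epsilon$ of costs. In exchange, the algorithm sees a market in which suppliers are absent slightly more often.

Second, we make the algorithm tolerate that change. With many suppliers, the old and new priors can be almost mutually singular, so the algorithm itself may fail on the new one. We run it on randomly perturbed copies of the input, and keep only the work that it gives to unperturbed suppliers. A job is lost only if the algorithm keeps giving it to perturbed suppliers. An algorithm that does so at many noise rates can be used to locate the noise, and we show that this is possible on very few inputs. Losing a factor $e^{O(K)}$ buys failure probability $e^{-K^3}$.

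The lower bound reverses this argument. Sketches of $O(K^3)$ bits can locate a difference between two sets, and we use the sketches themselves as jobs.

\paragraph{Related work.}
Black-box BIC reductions for welfare begin with Hartline and Lucier~\cite{HL}. They were extended to many parameters in~\cite{BH,HKM} and made exactly BIC in~\cite{DHKN}. Gergatsouli, Lucier and Tzamos~\cite{GLT} showed that they cannot be efficient for general succinct type spaces. Cai, Daskalakis and Weinberg~\cite{CDW} optimize revenue given an algorithm for virtual welfare. Their benchmark is the best mechanism, so they do not bound the loss caused by incentives.

Overpayment in procurement has been studied under the name \emph{frugality}, mostly for single-parameter suppliers and against the cost of a competing solution~\cite{AT,KKT}. Elkind, Sahai and Steiglitz~\cite{ESS} showed that overpayment in path auctions persists with priors. Budget feasible mechanisms~\cite{Singer} fix the expenditure and may leave much of the work undone. We know of no earlier subpolynomial bound on expenditure relative to true cost for general subadditive suppliers. Our first step adapts the assignment mechanism of~\cite{BH}. Controlling prices by a small imbalance between supply and demand is in the spirit of~\cite{BK,RTY}.

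Our two combinatorial tools come from the communication problem of finding a coordinate where two strings differ. The sketch in Lemma~\ref{lem:gadget} is a standard $\ell_0$-sampler, as in Jowhari, Sa\u{g}lam and Tardos~\cite{JST}. We apply it to the Karchmer--Wigderson game~\cite{KW} of a threshold function. The proof of Lemma~\ref{lem:pointer} adapts the idea of Kapralov et al.~\cite{KNP} of alternating recovery steps with random deletions. Our contribution is to show that these arguments govern covering problems under product priors, and hence payments.

For makespan with additive costs~\cite{NR}, dominant-strategy mechanisms lose a factor linear in the number of machines, with or without randomization~\cite{CKK,WXZ}. The Bayesian additive problem is studied in~\cite{CHMS,GK,DW,Mualem}. Chawla, Immorlica and Lucier~\cite{CIL} proved a makespan lower bound for black-box reductions, whereas ours applies to all BIC mechanisms. Our cycle of types resembles the envy-free scheduling construction of Cohen et al.~\cite{CFFKO}.

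\section{Preliminaries}

\subsection{Notations.}

Bold letters denote profiles, and $[n]=\{1,\dots,n\}$. A \emph{box} is a product set $X_1\times\dots\times X_n$ of profiles. A product distribution $\bm F'$ is \emph{$\lambda$-close} to a product distribution $\bm F$ if
\[
(1-\lambda)F_i(t)\le F'_i(t)\le(1+\lambda)F_i(t)\qquad\text{for all $i$ and $t$.}
\]

\subsection{Model and definitions.}

A procurement problem has the following parts.
\begin{itemize}
\item A set $M$ of $m$ jobs. The buyer can do job $j$ in-house at a public price $r_j\ge0$. We write $r(S)=\sum_{j\in S}r_j$.
\item $n$ suppliers. A \emph{present} type is a cost function $t:2^M\to\mathbb R_{\ge0}$ with $t(\emptyset)=0$. It is monotone and subadditive: $t(S)\le t(S\cup S')\le t(S)+t(S')$. The \emph{absent} type $\bot$ cannot bid or work, and we give it infinite cost on nonempty sets. A present supplier may pretend to be absent.
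\item A known prior $\bm F=F_1\times\dots\times F_n$, where each $F_i$ has at most $\ell$ types in its support.
\end{itemize}
We let $\bm F^\epsilon$ be the prior obtained by replacing each type with $\bot$ independently with probability $\epsilon$.

\paragraph{Algorithm.}
An algorithm $\A$, possibly randomized, maps a profile $\bm t$ to disjoint bundles $S_1,\dots,S_n$. It gives nothing to absent suppliers. The remaining jobs $S_0$ are done in-house. We define
\[
\cost(\A,\bm F)=\E_{\bm t\sim\bm F}\Big[\sum_{i=1}^n t_i(S_i)+r(S_0)\Big],
\]
and let $\OPT$ be its minimum over all algorithms.

\paragraph{Mechanism.}
A mechanism maps reported types to bundles and to payments $p_1,\dots,p_n$. Supplier $i$ has utility $p_i-t_i(S_i)$. The \emph{expenditure} of the mechanism is $\E[\sum_ip_i+r(S_0)]$ under truthful reports.

\paragraph{Solution concepts.}
An \emph{interim} quantity is an expectation conditioned on one supplier's type.

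\begin{definition}
A mechanism is \emph{$\xi$-BIC} if no type can raise its interim utility by more than $\xi$ by misreporting, when the others are truthful. It is \emph{BIC} if this holds with $\xi=0$.
\end{definition}

\begin{definition}
A mechanism is \emph{individually rational (IR)} if a truthful supplier's utility is always nonnegative. It is \emph{interim IR} if every type's interim utility is nonnegative.
\end{definition}

Every interim IR mechanism has expenditure at least $\OPT$. A guarantee relative to $\OPT$ therefore also holds relative to the best mechanism.

\section{Bounding payments via slack}

We first show that expenditure is controlled by the cost of a slightly thinner market. This section uses neither subadditivity nor the assumption on absence.

\subsection{Fractional assignment with slack.}

Fix a supplier, and let $s,t$ range over its present types. Let $f(t)>0$ be the probability of type $t$. Let $w^{st}\ge0$ be the cost for type $s$ of doing the work meant for type $t$. For $0<\epsilon<1$, consider the following linear program and its dual.
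\begin{align*}
\textbf{(P)}\quad&\min\sum_{s,t}x^{st}w^{st}
&&\text{s.t. }\sum_sx^{st}=(1-\epsilon)f(t),\quad\sum_tx^{st}\le f(s),\quad x\ge0;\\
\textbf{(D)}\quad&\max\ (1-\epsilon)\sum_tf(t)p^t-\sum_sf(s)u^s
&&\text{s.t. }p^t-w^{st}\le u^s,\quad u\ge0.
\end{align*}
The primal has a feasible diagonal solution, and its value is nonnegative. So both programs have optimal solutions.

\begin{lemma}\label{lem:slack}
Every optimal dual solution satisfies $\epsilon\sum_tf(t)p^t\le\sum_tf(t)w^{tt}$.
\end{lemma}

\begin{proof}
The optimal value is nonnegative, and $u^t\ge p^t-w^{tt}$. Hence
\[
0\le(1-\epsilon)\sum_tf(t)p^t-\sum_tf(t)(p^t-w^{tt}).\qedhere
\]
\end{proof}

\subsection{From assignments to mechanisms.}

Given an algorithm $\B$, define the following mechanism.
\begin{enumerate}
\item \textbf{(Pricing)} For each supplier $i$, let $w_i^{st}=\E[s(S_i)]$, where the bundles are those of $\B(t,\bm z_{-i})$ and $\bm z_{-i}\sim\bm F^\epsilon_{-i}$. Solve (P) and (D).
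\item \textbf{(Surrogates)} If supplier $i$ reports a present type $s$, set $z_i=t$ with probability $x_i^{st}/F_i(s)$. With the remaining probability, or if it reports $\bot$, set $z_i=\bot$.
\item \textbf{(Outcome)} Allocate by $\B(\bm z)$. A supplier that reported a present type $s$ is paid $s(S_i)+u_i^s$. The others are paid nothing.
\end{enumerate}

\begin{theorem}\label{thm:meta}
For every algorithm $\B$ and every $0<\epsilon<1$, this mechanism is BIC and IR under $\bm F$. Its expenditure is at most $\cost(\B,\bm F^\epsilon)/\epsilon$.
\end{theorem}

\begin{proof}
By the equality constraints of (P), truthful reports give $\bm z\sim\bm F^\epsilon$. So $w_i^{st}$ is the actual interim cost of type $s$ when its surrogate is $t$. We drop the index $i$.

\emph{Individual rationality.} A truthful type $s$ always has utility $u^s\ge0$.

\emph{Incentive compatibility.} By complementary slackness, $x^{st}>0$ implies $p^t=u^s+w^{st}$, and $\sum_tx^{st}<f(s)$ implies $u^s=0$. So the expected payment for report $s$ is
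\[
u^s+\sum_t\frac{x^{st}}{f(s)}w^{st}=\sum_t\frac{x^{st}}{f(s)}p^t.
\]
A type $s'$ that reports $s$ gets $\sum_t(x^{st}/f(s))(p^t-w^{s't})\le u^{s'}$. Reporting $\bot$ gives it $0\le u^{s'}$.

\emph{Expenditure.} The supplier's expected payment is $(1-\epsilon)\sum_tf(t)p^t$. By Lemma~\ref{lem:slack}, this is at most $1/\epsilon$ times $(1-\epsilon)\sum_tf(t)w^{tt}$, which is its contribution to $\cost(\B,\bm F^\epsilon)$. The expected in-house cost equals that of $\B$ under $\bm F^\epsilon$.
\end{proof}

\section{Reduction for expenditure}

We now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that $F_i(\bot)\ge\rho>0$ for every $i$. Let $\A$ be an algorithm with $r(M)\le H\cdot\cost(\A,\bm F)$, where $H\ge3$ is given.
\begin{enumerate}
\item There is a BIC and IR mechanism with expenditure at most
\[
2^{O((\log m)^{1/3})}\cdot\frac{\log H}{\rho}\cdot\cost(\A,\bm F).
\]
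\item Let $c_{\max}$ bound the costs of present types, and let $\xi>0$ and $0<\beta<1$. With probability $1-\beta$, one can construct a $\xi$-BIC and IR mechanism whose expenditure exceeds this bound by at most $\xi$. Constructing and running it takes time polynomial in $n$, $m$, $\ell$, $\log H$, $1/\rho$, $c_{\max}/\xi$ and $\log(1/\beta)$. Calls to $\A$ and value queries count as single steps.
\end{enumerate}
\end{theorem}

\subsection{Main ideas.}

By Theorem~\ref{thm:meta}, it suffices to build an algorithm that is good under $\bm F^\epsilon$. We can turn a sample of $\bm F^\epsilon$ into a sample of $\bm F$ by falsifying a few types. However, $\A$ may give some job to a falsified supplier every time.

The remedy is to falsify \emph{more} types, by redrawing them from the input distribution. The necessary corrections are then hidden in noise, and the next lemma says that noise is hard to locate.

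Fix an integer $K\ge1$ and a number $H\ge3$, and set
\[
\eta_k=\frac{e^{-K-k/K}}{4\ln H}\quad(0\le k<K^2),\qquad\theta=\frac{e^{-2K}}{2K^2}.
\]
Let $\bm D$ be a product distribution. To \emph{mask} a profile $\bm z$ at level $k$, select each coordinate independently with probability $\eta_k$, and redraw the selected coordinates from $\bm D$.

Let $\pi$ be a randomized map from profiles to $[n]\cup\{*\}$. Let $\miss_k(\bm z)$ be the probability that $\pi$, applied to the masked profile, does not return a selected coordinate. Call $\bm z$ \emph{exposed} if $\miss_k(\bm z)\le\theta$ for every $k$.

\begin{lemma}\label{lem:pointer}
For every $\pi$ and every box $X$ with $\bm D(X)\ge1/H$,
\[
\Pr_{\bm z\sim\bm D}[\bm z\in X\text{ and $\bm z$ is exposed}]\le4e^{-K^3}\bm D(X).
\]
\end{lemma}

\begin{proof}
Draw $\bm z,\bm z'\sim\bm D$ and uniform $\omega_1,\dots,\omega_n\in[0,1]$, all independently. Let $I_k=\{i:\omega_i<\eta_k\}$. Starting from $J_0=I_0$, run steps $k=0,\dots,K^2-1$ as follows.

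Let $\bm y^k$ agree with $\bm z'$ on $J_k$ and with $\bm z$ elsewhere. Let $i_k=\pi(\bm y^k)$, using fresh coins. The step is a \emph{hit} if $i_k\in J_k$. If another step follows, set
\[
J_{k+1}=(J_k\cap I_{k+1})\setminus\{i_k\}.
\]
Let $W$ be the event that $\bm y^0\in X$ and all steps are hits. We bound its probability from both sides.

\emph{Upper bound.} Let $(a_i,b_i)=(z'_i,z_i)$ for $i\in I_0$, and $(a_i,b_i)=(z_i,z'_i)$ otherwise. Since $z_i$ and $z'_i$ are independent and identically distributed, $(\bm a,\bm b)$ is independent of $\bm\omega$. Also $\bm y^0=\bm a\sim\bm D$. Condition on $\bm a$, $\bm b$ and the coins of $\pi$. The profile $\bm y^k$ equals $\bm b$ on $E_k=I_0\setminus J_k$ and $\bm a$ elsewhere. So $E_k$ determines $i_k$.

Condition further on $E_0,\dots,E_k$ and on all steps before $k$ being hits. This imposes a separate constraint on each $\omega_i$. For $i\notin E_k$, the constraint is just $\omega_i\notin[\eta_k,\eta_0)$. Step $k$ can be a hit only if $i_k\in[n]\setminus E_k$. In that case it is a hit with probability
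\[
\frac{\eta_k}{\eta_k+1-\eta_0}\le\eta_0\le e^{-K}.
\]
There are $K^2$ steps, so $\Pr[W]\le e^{-K^3}\bm D(X)$.

\emph{Lower bound.} Fix an exposed $\bm z\in X$ and a step $k$. Condition on $\bm z'$, the coins of $\pi$, and $J_0,\dots,J_k$. These determine whether step $k$ is a hit. Again they impose a separate constraint on each $\omega_i$. If $i$ was hit at step $l<k$, its constraint is just $\omega_i<\eta_l$, because the process never consults $\omega_i$ afterwards.

We have $J_k=I_k$ exactly when every earlier hit $i$ has $\omega_i\ge\eta_k$. The conditional probability of this is at least
\[
\prod_{l<k}\Big(1-\frac{\eta_k}{\eta_l}\Big)\ge\prod_{d\ge1}(1-e^{-d/K})
=\exp\Big(-\sum_{q\ge1}\frac1{q(e^{q/K}-1)}\Big)
\ge\exp\Big(-\sum_{q\ge1}\frac K{q^2}\Big)\ge e^{-2K}.
\]
The experiment that uses $I_k$ in place of $J_k$ is masking at level $k$. Therefore
\[
\Pr[\text{step $k$ misses}\mid\bm z]\le e^{2K}\Pr[\text{step $k$ misses and }J_k=I_k\mid\bm z]\le e^{2K}\miss_k(\bm z)\le\frac1{2K^2}.
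\]
Moreover, since $\bm z\in X$,
\[
\Pr[\bm y^0\notin X\mid\bm z]\le\eta_0\sum_i(1-D_i(X_i))\le\eta_0\ln\frac1{\bm D(X)}\le\frac14.
\]
A union bound gives $\Pr[W\mid\bm z]\ge1/4$. Comparing this with the upper bound proves the lemma.
\end{proof}

\subsection{Black-box reduction.}

Set
\[
\lambda=\frac{\theta\,\eta_0\,e^{-K}}8,\qquad Q=\Big\lceil\frac{2K^3}\theta\Big\rceil,\qquad N=K^2Q.
\]
Then $N=e^{O(K)}$, $1/\lambda=e^{O(K)}\ln H$, and $\lambda\le\min\{1/4,1/\ln H\}$.

Let $\bm F'$ be $\lambda$-close to $\bm F$. Then $G_i=(F_i-(1-\lambda)F'_i)/\lambda$ is a probability distribution, and $G_i\le2F_i$. A \emph{trial} at level $k$ on input $\bm z$ has three steps.
\begin{enumerate}
\item \textbf{(Masking)} Mask $\bm z$ at level $k$, with $\bm D=\bm F'$.
\item \textbf{(Correction)} Independently with probability $\lambda$, replace each coordinate $i$ by a draw from $G_i$. Call the result $\bm t$.
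\item \textbf{(Call)} Run $\A(\bm t)$.
\end{enumerate}
If $z_i\sim F'_i$, then $t_i\sim F_i$. A supplier is \emph{genuine} in a trial if it was neither selected for masking nor corrected. In that case $t_i=z_i$.

Run $Q$ independent trials at each level, so $N$ trials in total. A job is \emph{resolved} if some trial gives it to a genuine supplier or leaves it in-house.

\begin{lemma}\label{lem:robust}
Let $\bm z\sim\bm F'$. For every job $j$ and every box $X$ with $\bm F'(X)\ge1/H$,
\[
\Pr[\bm z\in X\text{ and $j$ is unresolved}]\le5e^{-K^3}\bm F'(X).
\]
\end{lemma}

\begin{proof}
Fix $\bm z$ and consider one trial at level $k$. Coordinate $i$ is corrected to the value $t$ with probability $\lambda G_i(t)\le2\lambda F_i(t)$. It is masked to $t$ and left uncorrected with probability at least $\eta_k(1-\lambda)^2F_i(t)$. Coordinates are treated independently, so
\[
\Pr[i\text{ was corrected}\mid\bm z,\bm t]\le\frac{2\lambda}{\eta_k(1-\lambda)^2}\le\frac{4\lambda}{\eta_k}\le\frac\theta2.
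\]
Algorithm $\A$ sees only $\bm t$. So it gives $j$ to a corrected supplier with probability at most $\theta/2$.

Let $\pi$ perform the correction and the call. It returns the supplier that receives $j$, or $*$ if $j$ stays in-house. If $\bm z$ is not exposed, then $\miss_k(\bm z)>\theta$ for some $k$. Each trial at that level then resolves $j$ with probability at least $\theta/2$. All $Q$ of them fail with probability at most $e^{-K^3}$. Adding the bound of Lemma~\ref{lem:pointer} for exposed inputs completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Write $C=\cost(\A,\bm F)$. Take $K=\lceil(\ln30m)^{1/3}\rceil$, $\epsilon=\rho\lambda$ and $\bm F'=\bm F^\epsilon$. Since $F_i(\bot)\ge\rho$, the prior $\bm F'$ is $\lambda$-close to $\bm F$.

Algorithm $\B$ runs the $N$ trials on its input $\bm z$. If some trial gives job $j$ to a genuine supplier, then $\B$ follows the first such trial for $j$. Every other job goes to its cheapest option taken alone, whose cost is
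\[
v_j(\bm z)=\min\big\{r_j,\ \min_iz_i(\{j\})\big\}.
\]
By subadditivity, we may bound the costs of resolved and unresolved jobs separately.

\emph{Resolved jobs.} The jobs that a genuine supplier keeps from a trial cost it no more than its whole bundle in that trial. Any other resolved job was left in-house by some trial, and $v_j\le r_j$. So the resolved jobs cost at most the total cost of the $N$ calls. Each call has input distributed as $\bm F$, so this is $NC$ in expectation.

\emph{Unresolved jobs.} For $0\le x<r_j$, the set $X_{j,x}=\{\bm z:v_j(\bm z)>x\}$ is a box. Each of its factors contains $\bot$, so the $i$th factor has probability $a_i\ge\rho$ under $F_i$. Since
\[
a_i+\epsilon(1-a_i)\le a_i\big(1+\lambda(1-a_i)\big)\le a_i^{1-\lambda}
\]
and $\lambda\le1/\ln H$, we get
\[
\bm F'(X_{j,x})\le\bm F(X_{j,x})^{1-\lambda}\le e\big(\bm F(X_{j,x})+1/H\big).
\]
Apply Lemma~\ref{lem:robust} when $\bm F'(X_{j,x})\ge1/H$, and use the trivial bound $1/H$ otherwise. The expected cost of the unresolved jobs is then at most
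\[
\sum_j\int_0^{r_j}\Big(5e^{1-K^3}\big(\bm F(X_{j,x})+1/H\big)+1/H\Big)\,dx.
\]
By monotonicity, every allocation at $\bm t$ costs at least $v_j(\bm t)$. Hence $\int_0^{r_j}\bm F(X_{j,x})\,dx=\E_{\bm F}[v_j]\le C$. Also $r(M)/H\le C$. So the sum is at most $5e^{1-K^3}(m+1)C+C\le2C$.

\emph{Expenditure.} We have shown $\cost(\B,\bm F^\epsilon)\le(N+2)C$. By Theorem~\ref{thm:meta}, the expenditure is at most $(N+2)C/(\rho\lambda)=e^{O(K)}(\ln H)\,C/\rho$.
\end{proof}

\subsection{Estimating costs by sampling.}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $\xi'=\xi\epsilon/(2n)$. Estimate each $w_i^{st}$ by a sample mean. By Hoeffding's inequality, polynomially many runs of $\B$ make all errors at most $\xi'$ with probability $1-\beta$. Solve (P) and (D) with these nonnegative estimates.

The surrogates still have distribution exactly $\bm F^\epsilon$. A truthful type $s$ still has utility exactly $u^s\ge0$. A type $s'$ that reports $s$ gets
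\[
u^s+\sum_t\frac{x^{st}}{f(s)}(w^{st}-w^{s't}).
\]
With the estimates in place of $w$, this is at most $u^{s'}$. So its true value is at most $u^{s'}+2\xi'\le u^{s'}+\xi$. Finally, the bound on each supplier's expected payment grows by at most $\xi'+\xi'/\epsilon\le\xi/n$.
\end{proof}

\section{Complementary lower bound}

We now show that the dependence on $m$ in Theorem~\ref{thm:main} is inherent to incentives.

\begin{theorem}\label{thm:lower}
For every large $m$, there is an instance with at most $m$ jobs, $F_i(\bot)=1/2$ and $r(M)\le m^2\,\OPT$ in which every BIC and interim IR mechanism has expenditure at least $2^{\Omega((\log m)^{1/3})}\,\OPT$. Each supplier has two present types, both multiples of one public cost function.
\end{theorem}

\subsection{A covering problem with a sharp threshold.}

We first build a set of jobs that any $\tau$ suppliers can cover cheaply, while $\tau-1$ suppliers cannot.

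\begin{lemma}\label{lem:gadget}
Let $n$ be large and $1\le\tau\le n$. There are a set $M$ with $n\le|M|\le2^{O(\log^3n)}$ and monotone subadditive functions $\kappa_1,\dots,\kappa_n:2^M\to\{0,1,\dots,n^3\}$, each vanishing exactly on $\emptyset$, such that:
\begin{enumerate}
\item Any $\tau$ suppliers can partition $M$ among themselves with $\kappa_i(S_i)\le1$ for all $i$.
\item If $S_1,\dots,S_n$ cover $M$ and fewer than $\tau$ of them are nonempty, then $\sum_i\kappa_i(S_i)\ge n^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The sketch.} Let $q$ and $d$ be sufficiently large multiples of $\lceil\log n\rceil$. A random \emph{seed} consists of the following independent choices:
\begin{itemize}
\item a uniform vector $\phi(i)\in\mathbb F_2^d$ for each $i\in[n]$;
\item for each $k=1,\dots,\lceil\log_2n\rceil+1$, a list of $q$ sets $Y\subseteq[n]$, each containing every element independently with probability $2^{-k}$.
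\end{itemize}
Write $\phi(Z)=\sum_{i\in Z}\phi(i)$. The \emph{sketch} of $b\subseteq[n]$ lists $\phi(b\cap Y)$ for all the sets $Y$. It has $O(\log^3n)$ bits.

The decoder receives an arbitrary string $(g_Y)$ of this length and a set $a$ of size $\tau$. It looks for a set $Y$ and an element $i\in a$ with $g_Y+\phi(a\cap Y)=\phi(i)$. It outputs the first such $i$, or $\min a$ if there is none.

Suppose that the string is the sketch of $b$, where $|b|<\tau$. Then $g_Y+\phi(a\cap Y)=\phi((a\triangle b)\cap Y)$. Let $\Delta=|a\triangle b|\ge1$, and note that $|a\setminus b|\ge\Delta/2$. Choose $k$ with $2\Delta\le2^k<4\Delta$. Each set $Y$ of this density meets $a\triangle b$ in a single element, which lies in $a\setminus b$, with probability at least
\[
\frac\Delta2\cdot2^{-k}(1-2^{-k})^{\Delta-1}\ge\frac1{16}.
\]
If $(a\triangle b)\cap Y\ne\{i\}$, then the pair $(Y,i)$ passes the test with probability $2^{-d}$. So the decoder fails to output an element of $a\setminus b$ with probability at most
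\[
(15/16)^q+O(qn\log n)\,2^{-d}\le n^{-3}/2.
\]
As in Newman's argument~\cite{Newman}, draw a list of $n^8$ seeds. By Hoeffding's inequality, a given pair $(a,b)$ fails on more than an $n^{-3}$ fraction of the list with probability at most $e^{-n^2/2}$. There are at most $4^n$ pairs. So we can fix a list for which no pair does so.

\emph{The jobs.} A job is a position in the list together with an arbitrary string of the length of a sketch. For $|a|=\tau$ and $i\in a$, let $B_i(a)$ be the set of jobs on which the decoder, given $a$, outputs $i$. Let $\kappa_i(S)$ be the least number of sets $B_i(a)$ needed to cover $S$, capped at $n^3$. If there is no such cover, let $\kappa_i(S)=n^3$. This function is monotone and subadditive. For each $a$, the sets $B_i(a)$ with $i\in a$ partition $M$, which proves part 1.

For part 2, let $b$ be the set of suppliers with nonempty bundles. Consider the $n^8$ jobs that pair each seed with the sketch of $b$ under that seed. If $i\in b$, then $B_i(a)$ contains such a job only when the decoder fails on $(a,b)$. So $B_i(a)$ contains at most an $n^{-3}$ fraction of these jobs. Hence either some $\kappa_i(S_i)$ equals the cap, or the suppliers use at least $n^3$ sets in total.
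\end{proof}

\subsection{Forcing large rents.}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L$ be large and even. Apply Lemma~\ref{lem:gadget} with $n=L^3$ and $\tau=n/2-L^2$, and set $r_j=n$ for every job. Supplier $i$ is
\begin{itemize}
\item \emph{cheap}, with cost $\kappa_i/L$, with probability $1/2-2/L$;
\item \emph{dear}, with cost $\kappa_i$, with probability $2/L$;
\item absent with probability $1/2$.
\end{itemize}
By Hoeffding's inequality, fewer than $\tau$ suppliers are present with probability at most $e^{-2L}$. Hence part 1 of Lemma~\ref{lem:gadget} gives
\[
\OPT\le L^2/2+2L^2+n|M|e^{-2L}\le3L^2.
\]
An allocation of cost less than $n$ does nothing in-house and has $\sum_i\kappa_i(S_i)<nL$. By part 2, it uses at least $\tau$ suppliers. In particular $\OPT\ge1$, and so $r(M)\le|M|^2\,\OPT$.

Suppose that a BIC and interim IR mechanism has expenditure at most $n/100$. Then its expected cost is also at most $n/100$. So it uses at least $\tau$ suppliers with probability at least $0.99$. The number of cheap suppliers exceeds $\tau-L^2/2$ with probability at most $e^{-L/2}$. Thus, with probability at least $0.9$, at least $L^2/2$ dear suppliers work.

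Let $y_i$ be the expectation of $\kappa_i(S_i)$ when supplier $i$ reports that it is dear. We have shown $(2/L)\sum_iy_i\ge0.45L^2$, that is, $\sum_iy_i\ge0.225n$. By interim IR, that report earns an expected payment of at least $y_i$. The cheap type can make the same report, so its utility, and hence its expected payment, is at least $(1-1/L)y_i$. All other interim payments are nonnegative. So the expenditure is at least
\[
(1/2-2/L)(1-1/L)\cdot0.225\,n>n/100,
\]
a contradiction.

The overpayment factor is therefore at least $L/300$. Since $|M|\le2^{O(\log^3L)}$, we can take $L=2^{\Omega((\log m)^{1/3})}$.
\end{proof}

\section{Application in scheduling}

We now call the suppliers machines. No machine is absent, and every job must be assigned to a machine. Costs are still monotone and subadditive, and priors are still independent and finitely supported. The \emph{load} of machine $i$ is $t_i(S_i)$, and the \emph{makespan} is the largest load. The \emph{interim load} of a type is the machine's expected load conditioned on that type.

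\begin{theorem}\label{thm:sched}
Let $H\ge3$ and $T>0$. Consider instances with at most $H$ jobs, in which every type has probability at least $1/H$, all costs are at most $HT$, and some algorithm has all interim loads at most $T$.
\begin{enumerate}
\item Every such instance has a BIC and IR mechanism with all interim loads at most $2^{O((\log H)^{1/3})}\,T$.
\item For every large $H$, there is such an instance with $T=3$ and optimal expected makespan at most $3$, in which every BIC mechanism has both largest interim load and expected makespan at least $2^{\Omega((\log H)^{1/3})}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
There is no absent type to absorb slack, so we allow slack in both directions.

\emph{The algorithm.} Take $K=\lceil(\ln10H^3)^{1/3}\rceil$. For $\bm F'$ that is $\lambda$-close to $\bm F$, let $\B_{\bm F'}$ run the $N$ trials with the given algorithm. It assigns each resolved job by the first trial that resolves it, and gives the other jobs to machine~1. Let $w_i^{st}$ be the expected cost to type $s$ of machine $i$'s bundle in $\B_{\bm F'}(t,\bm z_{-i})$, where $\bm z_{-i}\sim\bm F'_{-i}$.

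In each trial, the other machines' inputs have distribution $\bm F_{-i}$, independently of what happens to coordinate $i$. So each trial contributes at most $T$ to $w_i^{tt}$. By Lemma~\ref{lem:robust}, applied to the whole space, some job is unresolved with probability at most $1/(2H^2)$. Conditioned on $z_i=t$, this probability is at most $1/H$. Hence $w_i^{tt}\le T':=(N+1)T$.

\emph{The assignment.} For each machine, minimize $\sum_{s,t}x^{st}w^{st}$ over $x\ge0$ subject to
\[
\sum_tx^{st}=f(s),\qquad(1-\lambda)f(t)\le\sum_sx^{st}\le(1+\lambda)f(t).
\]
Map $\bm F'$ to the set of tuples of column sums of optimal solutions. The feasible region is fixed, and $w$ is continuous in $\bm F'$. So this correspondence has nonempty convex values and a closed graph. By Kakutani's theorem, we can choose $\bm F'$ and optimal solutions whose column sums are the $F'_i$.

Duality gives numbers $u^s$ and $p^t$ with $u^s\ge p^t-w^{st}$, with equality when $x^{st}>0$. Columns with $p^t>0$ are at their lower bounds, and columns with $p^t<0$ are at their upper bounds. Draw surrogates from $x$, run $\B_{\bm F'}$, and pay $s(S_i)+u^s-\min_{s'}u^{s'}$ for report $s$. This is BIC and IR by the calculation in Theorem~\ref{thm:meta}.

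\emph{The loads.} If $x^{st}>0$, then
\begin{equation}\label{eq:step}
p^t-w^{st}=u^s\ge p^s-T'.
\end{equation}
Let $v>0$. By \eqref{eq:step}, types with $p^s\ge v+T'$ are sent only to columns with $p^t\ge v$. Likewise, columns with $p^t\le-v-T'$ are filled only by types with $p^s\le-v$. Writing $f(\cdot)$ for the probability of a set of types, we get
\[
f(p\ge v+T')\le(1-\lambda)f(p\ge v),\qquad(1+\lambda)f(p\le-v-T')\le f(p\le-v).
\]
Every nonempty set of types has probability at least $1/H$. Iterating these inequalities therefore gives $|p^t|=O(T'\ln H/\lambda)$ for all $t$. By \eqref{eq:step}, $w^{st}\le p^t-p^s+T'$ whenever $x^{st}>0$. So all interim loads are $O(T'\ln H/\lambda)=2^{O((\log H)^{1/3})}T$.
\end{proof}

\begin{proof}[Proof of part 2]
\emph{The instance.} Let $L$ be a large power of two, $n=L^4$ and $R=4\log_2L$. For each $g\in[L]$, take a separate copy $(M_g,\kappa^g)$ of Lemma~\ref{lem:gadget} with threshold $\tau_g=(g-\frac14)\,n/(2L)$. A type is a vector $\alpha\in\mathbb R_{>0}^L$, which gives machine $i$ the cost $\sum_g\alpha_g\kappa_i^g(S\cap M_g)$. There are two families of types.
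\begin{itemize}
\item For $k\in[L]$, type $\alpha^k$ has probability $1/(2L)$. Its coordinate $g$ is $L^3$ for $g<k$, is $1$ for $g=k$, and is $1/L$ for $g>k$.
\item For $0\le h\le R$, type $\beta^h$ has all coordinates equal to $2^h/L$. It has probability $1/L^2$ for $h<R$. Type $\beta^R$, whose coordinates are $L^3$, has the remaining probability.
\end{itemize}
All costs are bounded by a polynomial in $L$.

Call a profile \emph{typical} if each type occurs at most twice as often as expected and, for every $g$, at least $\tau_g$ machines have types among $\alpha^1,\dots,\alpha^g$. By Chernoff bounds, a profile is typical with probability $1-e^{-\Omega(L^2)}$. On a typical profile, give each $M_g$ to $\tau_g$ such machines. All loads are then at most $2$. Whatever we do on other profiles, the expected makespan and all interim loads are at most $3$.

\emph{Forced work.} Fix a BIC mechanism. For each type, average its interim load over the $n$ machines, and let $C$ be the largest such average. We show that $C=\Omega(L/\log L)$. We may assume $C\le L$, so the expected total load is at most $nL$.

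Fix $g$. If fewer than $\tau_g$ machines work on $M_g$, then the total load is at least $n^3/L$. This has probability at most $L^2/n^2$. So at least $\tau_g-1$ machines work on $M_g$ in expectation. Among them, in expectation,
\begin{itemize}
\item at most $(g-1)n/(2L)$ have a type $\alpha^k$ with $k<g$;
\item at most $Rn/L^2$ have a type $\beta^h$ with $h<R$;
\item at most $nL/L^3$ have a type whose coordinate $g$ is $L^3$.
\end{itemize}
The rest have type $\alpha^g$, and for large $L$ their expected number is at least $n/(4L)$. Let $y_i(\alpha)$ be the vector of interim expectations of $\kappa_i^g(S_i\cap M_g)$ for report $\alpha$. We have shown
\begin{equation}\label{eq:forced}
\frac1n\sum_iy_i(\alpha^g)_g\ge\frac12\qquad\text{for every }g.
\end{equation}

\emph{Two bounds on the rent.} Let $U_i$ denote interim utility. BIC says that
\[
U_i(\alpha)\ge U_i(\alpha')+(\alpha'-\alpha)\cdot y_i(\alpha')\qquad\text{for all types }\alpha,\alpha'.
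\]
Apply this along the chain $\beta^0\le\alpha^1\le\dots\le\alpha^L\le\beta^R$, with $\alpha'$ the larger type of each consecutive pair. The step to $\alpha^g$ raises coordinate $g$ by $1-1/L$. So \eqref{eq:forced} gives
\[
\frac1n\sum_i\big(U_i(\beta^0)-U_i(\beta^R)\big)\ge\frac{L-1}2.
\]
Now take $\alpha=\beta^{h+1}=2\beta^h$ and $\alpha'=\beta^h$. This shows that $U_i(\beta^h)-U_i(\beta^{h+1})$ is at most the interim load of $\beta^h$. So the same average is at most $RC$. Hence $C\ge(L-1)/(2R)$.

\emph{Conclusion.} The largest interim load is at least $C$. Next, let $\mu$ be the probability of a type that attains $C$. The machines of this type have expected total load $\mu nC$. On typical profiles there are at most $2\mu n$ of them, and the other profiles contribute $o(1)$. So the expected makespan is at least $C/2-o(1)$.

The instance has $2^{O(\log^3L)}$ jobs, so we can take $L=2^{\Omega((\log H)^{1/3})}$.
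\end{proof}

\end{document}
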